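# Semi-algebraic Logarithmic Voronoi Cells of Correlation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which logarithmic Voronoi cells of the unrestricted Gaussian correlation model are semi-algebraic, at every point and for every number $m$ of variables. Alexandr and Hoşten showed that all cells are semi-algebraic for $m=2$, and conjectured that the general cell is not for $m=3$. We prove their conjecture. For $m=3$, the cell is semi-algebraic exactly when two correlations vanish and the third has absolute value at least $3-2\sqrt2$. For $m=4$, it is semi-algebraic exactly when the variables form two independent pairs whose correlations satisfy two explicit inequalities. For $m\ge5$, no cell is semi-algebraic. Every semi-algebraic cell is a spectrahedron, which we describe.

## 1 Introduction

This paper classifies the semi-algebraic logarithmic Voronoi cells of the model $\mathcal E_m$ of all positive definite $m\times m$ correlation matrices. The cell at $\Sigma\in\mathcal E_m$ consists of the sample covariance matrices whose likelihood is maximized at $\Sigma$. Such cells were introduced for discrete models by Alexandr and Heaton [2], and for Gaussian models by Alexandr and Hoşten [3]. Building on work of Améndola and Zwiernik [5], the latter authors computed the cells of $\mathcal E_2$ and found them to be semi-algebraic [3, Section 5.1]. They conjectured that this fails at general points of the elliptope $\mathcal E_3$ [3, Conjecture 27]. Recently, Alexandr [1] exhibited two discrete models with transcendental cell boundaries: a union of lines with a transcendental endpoint, and a cuspidal curve whose cell at the cusp has a non-algebraic boundary arc. That paper recalls the Gaussian conjecture but does not treat it.

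We show that the cell at a point of $\mathcal E_3$ is not semi-algebraic unless that point is block diagonal up to a permutation (Theorem 5), which proves the conjecture. Our tool is a finiteness statement for the determinants of competing maximizers (Proposition 2). Conditioning on some of the variables corresponds to projecting the cell (Proposition 4), and this carries the result to larger $m$. Two families of block diagonal matrices remain, and each has a sharp threshold (Theorem 13). Together these results give the classification for all $m$ (Theorem 14).

The threshold can be seen in a small example. Throughout, we write $\Sigma_c=\begin{pmatrix}1&c\\c&1\end{pmatrix}$.

**Example 1.** Let $\Sigma=\Sigma_c\oplus(1)\in\mathcal E_3$ with $0<c<1$. It is a critical point of the likelihood exactly for the positive definite matrices
$$S=\begin{pmatrix}p&b&0\\b&q&0\\0&0&s\end{pmatrix},\qquad p+q=1-c^2+\frac{1+c^2}{c}\,b .$$
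Comparing $\Sigma$ with $\Sigma_{-c}\oplus(1)$, and with nearby matrices, gives two necessary conditions for $S$ to lie in the cell:
$$b\ge0\qquad\text{and}\qquad\begin{pmatrix}p&b\\b&q\end{pmatrix}\succeq(1-s)\Sigma_c .$$
We will see that they are sufficient for $c\ge3-2\sqrt2\approx0.1716$. For smaller $c$, the matrix $\frac12\operatorname{diag}(1-c^2,\,1-c^2,\,1+c)$ satisfies both conditions but lies outside the cell, and no finite list of polynomial inequalities repairs the description. Thus the cell is a spectrahedron for $c=1/5$ and is not semi-algebraic for $c=1/6$.

## 2 Basics of correlation models and their cells

Let $\mathrm{PD}_m$ be the cone of positive definite matrices, and put
$$F_S(R)=\log\det R+\operatorname{tr}(SR^{-1}),\qquad R,S\in\mathrm{PD}_m .$$
This is a negative multiple of the log-likelihood. For $\Sigma\in\mathrm{PD}_m$, let $\mathcal E(\Sigma)$ be the set of $R\in\mathrm{PD}_m$ with the same diagonal as $\Sigma$. A minimizer of $F_S$ on this set is a *maximum likelihood estimate* (MLE) for $S$. The *logarithmic Voronoi cell* $\log\operatorname{Vor}(\Sigma)$ is the set of $S\in\mathrm{PD}_m$ for which $\Sigma$ is an MLE. Congruence by a permutation matrix or an invertible diagonal matrix maps cells linearly onto cells. We may therefore permute and rescale the variables freely.

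If $S\succeq\epsilon I$, then $F_S(R)\ge\sum_i(\log r_i+\epsilon/r_i)$, where the $r_i$ are the eigenvalues of $R$. So the sublevel sets of $F_S$ are compact, locally uniformly in $S$. Hence MLEs exist, and if $S_j\to S$ in $\mathrm{PD}_m$, then MLEs for the $S_j$ have a subsequence converging to an MLE for $S$.

Let $H(z)=z-1-\log z$. The inequalities $H(1-u)\ge u^2/2$ for $0\le u<1$ and $\log v\le(v-1/v)/2$ for $v\ge1$ give
$$2H(1/z)\ge\frac{(z-1)^2}{z\max(1,z)}\qquad(z>0).\tag{1}$$

Write $K=\Sigma^{-1}$. The matrix $\Sigma$ is a critical point of $F_S$ exactly when $\Lambda=K-KSK$ is diagonal [5, Theorem 2.4]. Thus the cell lies in the *log-normal spectrahedron*
$$\mathcal K(\Sigma)=\{S_\Lambda:=\Sigma-\Sigma\Lambda\Sigma\;:\;\Lambda\text{ diagonal},\ \Lambda\prec K\}.$$
For $R=\Sigma+E\in\mathcal E(\Sigma)$, set
$$\mathcal I(R)=\log\frac{\det R}{\det\Sigma}-\operatorname{tr}(ER^{-1}),\qquad Q(R)=ER^{-1}E\succeq0 .$$
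The number $\mathcal I(R)$ is the sum of the values of $H$ at the eigenvalues of $\Sigma R^{-1}$. It is positive for $R\ne\Sigma$, and equals $\frac12\operatorname{tr}(KEKE)+O(\|E\|^3)$. Since $E$ has zero diagonal,
$$F_{S_\Lambda}(R)-F_{S_\Lambda}(\Sigma)=\mathcal I(R)-\operatorname{tr}(\Lambda Q(R)).\tag{2}$$
Let $\mathcal C(\Sigma)$ be the set of diagonal $\Lambda$ for which the right side of (2) is nonnegative for all $R$. It is closed and convex, contains $0$, and is stable under decreasing the entries of $\Lambda$. The map $\Lambda\mapsto S_\Lambda$ identifies the cell with the $m$-dimensional convex set
$$\mathcal V(\Sigma)=\{\Lambda\in\mathcal C(\Sigma):\Lambda\prec K\}.$$

For $\Sigma=\Sigma_c$ and $S=S_\Lambda$, put $\sigma=1-\operatorname{tr}\Lambda$ and $D=(1-x^2)/(1-c^2)$. Then
$$S_{12}=c\sigma,\qquad\operatorname{tr}S=1-c^2+(1+c^2)\sigma,\qquad\operatorname{tr}(S\Sigma_x^{-1})=\frac1D+\sigma+\sigma\frac{(x-c)^2}{1-x^2},\tag{3}$$
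and therefore
$$F_S(\Sigma_x)-F_S(\Sigma_c)=H(1/D)+\sigma\frac{(x-c)^2}{1-x^2}.\tag{4}$$
If $\sigma<0$, this is negative at $x=-c$ when $c\neq0$, and at small $x\ne0$ when $c=0$. So the bivariate cell is cut out of $\mathcal K(\Sigma_c)$ by $\sigma\ge0$. This is the theorem of [3, Section 5.1].

### 2.1 Determinants of competing estimates

We use standard facts on semi-algebraic sets [6]: quantifier elimination, the dimension formula for fibers, and the existence of finite partitions into connected smooth pieces. Logarithms are also the obstruction to algebraicity in [1], where they are detected by Puiseux series. Part (b) below follows the use of transcendence theory in [1, 4].

**Proposition 2.** *Let $\Sigma\in\mathrm{PD}_m$.*

*(a) If $Y\subseteq\log\operatorname{Vor}(\Sigma)$ is semi-algebraic of dimension at most one, then the MLEs for the matrices in $Y$ have only finitely many determinants.*

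*(b) If $\Sigma$ and $S\in\log\operatorname{Vor}(\Sigma)$ have algebraic entries, then every MLE for $S$ has determinant $\det\Sigma$.*

*Proof.* A semi-algebraic subset of $\mathbb R^2$ with empty interior meets the graph of $\log$ in a finite set. Indeed, it is a finite union of points, vertical intervals, and graphs of smooth semi-algebraic functions $\phi$. The derivative of $\log-\phi$ is semi-algebraic, so the domain splits into finitely many intervals on which $\log-\phi$ is strictly monotone or constant. It cannot be constant, because $\log$ is not an algebraic function on any interval.

Let $Z_S$ be the semi-algebraic set of critical points of $F_S$ on $\mathcal E(\Sigma)$, and let
$$P_S=\Big\{\Big(\frac{\det R}{\det\Sigma},\ \operatorname{tr}(SK)-\operatorname{tr}(SR^{-1})\Big):R\in Z_S\Big\}.$$
The function $F_S$ is constant on each connected smooth piece of $Z_S$. Hence the semi-algebraic set $P_S$ lies in finitely many vertical translates of the graph of $\log$. By the first paragraph, $P_S$ is finite. If $S$ is in the cell, each MLE gives a point of $P_S$ on the graph of $\log$ itself.

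The sets $P_S$ form a semi-algebraic family of finite sets. So $\bigcup_{S\in Y}P_S$ is semi-algebraic of dimension at most one, and the first paragraph proves (a).

In (b), the finite set $P_S$ is defined over the real algebraic numbers, so its points are algebraic. The Hermite–Lindemann theorem says that $e^a$ is transcendental for algebraic $a\ne0$. Thus $(1,0)$ is the only algebraic point on the graph of $\log$. $\square$

### 2.2 Conditioning and projection

Fix a nonempty $J\subseteq[m]$, and let $\Sigma'=(K_{JJ})^{-1}$. This Schur complement is the covariance of the variables in $J$ given the others. Suppose that $R=\Sigma+E$, where $E$ has zero diagonal and is supported on $J\times J$. The corresponding Schur complement of $R$ is $R'=\Sigma'+E_{JJ}$, and $R\succ0$ if and only if $R'\succ0$. In that case $(R^{-1})_{JJ}=R'^{-1}$, and so
$$\mathcal I(R)=\mathcal I'(R'),\qquad Q(R)=Q'(R')\oplus0,\tag{5}$$
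where $\mathcal I'$ and $Q'$ are formed from $\Sigma'$. The next lemma is a penalty argument in the spirit of Finsler's lemma.

**Lemma 3.** *Let $\Lambda_j=\Lambda_j'\oplus(-N_jI)$, where $\Lambda_j'\to\Lambda'\prec K_{JJ}$ and $N_j\to\infty$. Put $S'=\Sigma'-\Sigma'\Lambda'\Sigma'$, and assume that $F_{S'}$ has positive definite Hessian at $\Sigma'$ on $\mathcal E(\Sigma')$. Let $R_j\in\mathcal E(\Sigma)\setminus\{\Sigma\}$ satisfy $\mathcal I(R_j)\le\operatorname{tr}(\Lambda_jQ(R_j))$. Then the $R_j$ lie in a compact subset of $\mathcal E(\Sigma)$. Every limit point $R$ agrees with $\Sigma$ outside $J\times J$, and satisfies $R'\ne\Sigma'$ and $F_{S'}(R')\le F_{S'}(\Sigma')$.*

*Proof.* There is a diagonal $\Lambda_0\prec K$ with $\Lambda_j\preceq\Lambda_0$ for all large $j$. By (2), these $R_j$ lie in a sublevel set of $F_{S_{\Lambda_0}}$, which is compact. The hypothesis reads
$$\mathcal I(R_j)+N_j\sum_{i\notin J}Q(R_j)_{ii}\le\operatorname{tr}\big(\Lambda_j'\,Q(R_j)_{JJ}\big).\tag{6}$$
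So a limit point $R$ has $Q(R)_{ii}=0$ for $i\notin J$, which says that the $i$th column of $R-\Sigma$ vanishes. Now (5) and (6) give $F_{S'}(R')\le F_{S'}(\Sigma')$.

Suppose that $R=\Sigma$. Pass to a subsequence along which $R_j\to\Sigma$ and $(R_j-\Sigma)/\|R_j-\Sigma\|\to E\ne0$. Divide (6) by $\|R_j-\Sigma\|^2$. In the limit, $E$ is supported on $J\times J$ and $\frac12\operatorname{tr}(KEKE)\le\operatorname{tr}(\Lambda'(EKE)_{JJ})$. This contradicts the assumption on the Hessian. $\square$

**Proposition 4.** *If $\Lambda\in\mathcal V(\Sigma)$, then $\Lambda_{JJ}\in\mathcal V(\Sigma')$. If $\Lambda'\in\mathcal V(\Sigma')$ and $0<u<1$, then $u\Lambda'\oplus(-NI)\in\mathcal V(\Sigma)$ for all large $N$. Consequently, if the cell at $\Sigma$ is semi-algebraic, then so is the cell at $\Sigma'$.*

*Proof.* The first statement follows from (5).

For the second, note that $u\Lambda'\oplus(-NI)\prec K$ for large $N$. With $S'=\Sigma'-u\Sigma'\Lambda'\Sigma'$, we have $F_{S'}(R')-F_{S'}(\Sigma')\ge(1-u)\mathcal I'(R')$. So $\Sigma'$ is the unique minimizer of $F_{S'}$, and the Hessian there is positive definite. A failure for arbitrarily large $N$ would contradict Lemma 3.

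It follows that $\mathcal V(\Sigma')$ is the closure of the projection of $\mathcal V(\Sigma)$, intersected with $\{\Lambda'\prec K_{JJ}\}$. This gives the last statement. $\square$

## 3 The elliptope

Call a symmetric matrix *irreducible* if no permutation of the variables makes it block diagonal. By Proposition 4, a cell of $\mathcal E_3$ approaches a cylinder over a bivariate cell as $\Lambda_{33}\to-\infty$. On the wall $\sigma=0$ of the bivariate cell, the two competing estimates have equal determinants. We show that this equality breaks at first order in $1/\Lambda_{33}$.

**Theorem 5.** *If $\Sigma\in\mathcal E_3$ is irreducible, then $\log\operatorname{Vor}(\Sigma)$ is not semi-algebraic.*

*Proof.* We can order the variables so that $K_{12}\Sigma_{13}\Sigma_{23}\ne0$. This is clear if no correlation vanishes. Otherwise exactly one vanishes, say $\Sigma_{12}$, and then $K_{12}=\Sigma_{13}\Sigma_{23}/\det\Sigma\neq0$. After rescaling the first two variables,
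$$\Sigma=\begin{pmatrix}\Sigma_\rho+vv^T&v\\v^T&1\end{pmatrix},\qquad p:=\rho v_1v_2\ne0 .$$
We take $J=\{1,2\}$, so that $\Sigma'=\Sigma_\rho$.

*A boundary curve.* Let $\Lambda(\sigma,N)=\operatorname{diag}(\frac{1-\sigma}2,\frac{1-\sigma}2,-N)$. Since $\frac12I\prec\Sigma_\rho^{-1}$, we have $\Lambda(0,N)\prec K$ for large $N$. For such $N$, define
$$\sigma_N=\min\{\sigma:\Lambda(\sigma,N)\in\mathcal V(\Sigma)\},\qquad S_N=S_{\Lambda(\sigma_N,N)} .$$
Proposition 4 and the description of the bivariate cell show that $\sigma_N\ge0$ and $\sigma_N\to0$.

For $\sigma$ slightly below $\sigma_N$, the MLEs for $S_{\Lambda(\sigma,N)}$ differ from $\Sigma$. Let $R_N$ be a limit point of these as $\sigma\uparrow\sigma_N$. It is an MLE for $S_N$. Write
$$R_N=\begin{pmatrix}B+uu^T&u\\u^T&1\end{pmatrix},\qquad u=v+\delta,\qquad B_{12}=x,\qquad B_{ii}=1-2v_i\delta_i-\delta_i^2 .$$
Given any sequence $N_j\to\infty$, choose one of the approximating MLEs within $1/j$ of $R_{N_j}$, with its parameter $\sigma$ within $1/j$ of $\sigma_{N_j}$. We apply Lemma 3 to these, with $\Lambda'=\frac12I$. For $c=\rho$ and $\sigma=0$, the function (4) is nonnegative, vanishes only at $\pm\rho$, and has positive second derivative at $\rho$. We conclude that $B\to\Sigma_{-\rho}$ and $\delta\to0$ as $N\to\infty$.

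*The critical equations.* Abbreviate $\sigma=\sigma_N$, and put
$$S'=\Sigma_\rho-\tfrac{1-\sigma}2\Sigma_\rho^2,\qquad w=\tfrac{1-\sigma}2\Sigma_\rho v,\qquad T=(S_N)_{33}=N+O(1).$$
In the coordinates $(x,\delta)$, block inversion gives
$$F_{S_N}=\log\det B+\operatorname{tr}(B^{-1}M)+T,$$
where
$$M=(I,-u)\,S_N\,(I,-u)^T=S'+\delta w^T+w\delta^T+T\delta\delta^T\succ0 .$$
Let $\Gamma=B^{-1}-B^{-1}MB^{-1}$. The vanishing of the derivatives in $x$ and $\delta$ at $R_N$ says that
$$\Gamma\text{ is diagonal},\qquad w+T\delta=B\Gamma u .$$
The equality $F_{S_N}(R_N)=F_{S_N}(\Sigma)$ bounds $\operatorname{tr}(B^{-1}M)$. So $M$, $\Gamma$ and $T\delta$ are bounded. It follows that $M\to\frac{1-\rho^2}2I$, then that $\Gamma\to\frac12I$, and then that $T\delta\to-\rho(v_2,v_1)^T$. Substituting, we obtain
$$B_{ii}=1+\frac{2p}N+o\Big(\frac1N\Big),\qquad M_{ii}=\frac{1-\rho^2+(1+\rho^2)\sigma}2-\frac pN+o\Big(\frac1N\Big),\qquad M_{12}=\rho\sigma-\frac{\rho\|v\|^2}{2N}+o\Big(\frac1N\Big).\tag{7}$$

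*The determinant.* Put $\sigma'=M_{12}/x$ and $\epsilon=\sigma+1/N$. By (7),
$$\sigma'=-\sigma+\frac{\|v\|^2}{2N}+o(\epsilon).$$
From $M=B-B\Gamma B$ with $\Gamma$ diagonal, we get $\sigma'=1-\operatorname{tr}(\Gamma B)$, and hence $\operatorname{tr}(B^{-1}M)=1+\sigma'$. Likewise $\operatorname{tr}(\Sigma_\rho^{-1}S')=1+\sigma$. The equality of the two likelihoods becomes
$$L:=\log\frac{\det R_N}{\det\Sigma}=\log\frac{\det B}{1-\rho^2}=\sigma-\sigma'=2\sigma-\frac{\|v\|^2}{2N}+o(\epsilon).\tag{8}$$
Multiplying $\operatorname{tr}(B^{-1}M)=1+\sigma'$ by $\det B$ and using (7), we find
$$\begin{aligned}\det B&=M_{11}B_{22}+M_{22}B_{11}-(B_{11}B_{22}+x^2)\sigma'\\&=1-\rho^2+(1+\rho^2)L-\frac{2\rho^2p}N+o(\epsilon).\end{aligned}$$
On the other hand, $\det B=(1-\rho^2)e^L=(1-\rho^2)(1+L)+o(\epsilon)$. Hence $L=p/N+o(\epsilon)$. Comparison with (8) gives $\sigma=O(1/N)$, and so
$$\log\frac{\det R_N}{\det\Sigma}=\frac pN+o\Big(\frac1N\Big).\tag{9}$$
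Since $p\ne0$, the matrices $R_N$ have infinitely many determinants. If the cell were semi-algebraic, then $N\mapsto S_N$ would be a semi-algebraic curve in it. This contradicts Proposition 2(a). $\square$

**Corollary 6.** *If $\Sigma\in\mathcal E_3$ is irreducible and has algebraic entries, then the boundary coordinate $\sigma_N$ is a transcendental number for every large integer $N$.*

*Proof.* The rescaling above is algebraic. Now combine (9) with Proposition 2(b). $\square$

## 4 Block diagonal correlation matrices

Set $c_0=3-2\sqrt2$. In this section we study two families:

- $m=3$ and $\Sigma=\Sigma_c\oplus(1)$, with $0\le c<1$;
- $m=4$ and $\Sigma=\Sigma_c\oplus\Sigma_d$, with $c_0\le c,d<1$.

To treat them together, we agree that for $m=3$ both $\Sigma_d$ and $\Sigma_y$ stand for $(1)$, and the variable $y$ takes the single value $d$.

Every $S\in\mathcal K(\Sigma)$ has the form $S_1\oplus S_2$, with $\Lambda=\Lambda_1\oplus\Lambda_2$. Put $\sigma_i=1-\operatorname{tr}\Lambda_i$ and
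$$f_1(x)=F_{S_1}(\Sigma_x)-F_{S_1}(\Sigma_c),\qquad f_2(y)=F_{S_2}(\Sigma_y)-F_{S_2}(\Sigma_d),$$
$$D_1=\frac{\det\Sigma_x}{\det\Sigma_c},\qquad D_2=\frac{\det\Sigma_y}{\det\Sigma_d}.$$
Let $\mu(x)$ and $\nu(y)$ be the smallest eigenvalues of $S_1\Sigma_x^{-1}$ and $S_2\Sigma_y^{-1}$. Our candidate for the cell is
$$\mathcal P(\Sigma)=\{S\in\mathcal K(\Sigma):\sigma_1\ge0,\ \sigma_2\ge0,\ \mu(c)+\nu(d)\ge1\}.$$
This is a spectrahedron in $\mathrm{PD}_m$, because the last condition is equivalent to
$$S_1\otimes\Sigma_d+\Sigma_c\otimes S_2\succeq\Sigma_c\otimes\Sigma_d .$$

### 4.1 Reduction to corners

We first optimize over the off-diagonal block, using canonical correlations.

**Lemma 7.** *The cell at $\Sigma$ is contained in $\mathcal P(\Sigma)$. For $S\in\mathcal P(\Sigma)$, the minimum of $F_S(R)-F_S(\Sigma)$ over all $R$ with diagonal blocks $\Sigma_x,\Sigma_y$ is*
$$G(x,y)=f_1(x)+f_2(y)-H(1-\theta),\qquad\theta=\max\{0,\,1-\mu(x)-\nu(y)\}.$$
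*It is attained at a matrix $R$ with $\det R/\det\Sigma=D_1D_2(1-\theta)$.*

*Proof.* Write the off-diagonal block of $R$ as $\Sigma_x^{1/2}V\Sigma_y^{1/2}$. Take a singular value decomposition $V=\sum_{j=1}^{m-2}\sqrt{\theta_j}\,u_jv_j^T$, with the $\theta_j\in[0,1)$ in decreasing order. For $S\in\mathcal K(\Sigma)$, block inversion gives
$$F_S(R)-F_S(\Sigma)=f_1(x)+f_2(y)+\sum_j\Big(\log(1-\theta_j)+\frac{\theta_j}{1-\theta_j}a_j\Big),$$
where
$$a_j=u_j^T\Sigma_x^{-1/2}S_1\Sigma_x^{-1/2}u_j+v_j^T\Sigma_y^{-1/2}S_2\Sigma_y^{-1/2}v_j .$$
If $a_j\ge1$, the $j$th summand has minimum $0$, at $\theta_j=0$. If $a_j<1$, it has minimum $-H(a_j)$, at $\theta_j=1-a_j$. The least possible value of $a_1$ is $a_-=\mu(x)+\nu(y)$. Taking $(x,y)=(c,d)$ and $V$ of rank one shows that $\mu(c)+\nu(d)\ge1$ on the cell. Taking $V=0$ and using (4) shows that $\sigma_i\ge0$ for a block of size two. For a block of size one this is automatic.

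Now let $S\in\mathcal P(\Sigma)$. For $m=3$ we are done. For $m=4$, we have $a_1+a_2=a_-+a_+$, where $a_+$ is the sum of the largest eigenvalues of $S_1\Sigma_x^{-1}$ and $S_2\Sigma_y^{-1}$. Since $\theta_1\ge\theta_2$, the best choice is $a_1=a_-$ and $a_2=a_+$. Finally,
$$a_+\ge(S_1)_{11}+(S_2)_{11}\ge\mu(c)+\nu(d)\ge1,$$
so $\theta_2=0$ is optimal. $\square$

Call $S\in\mathcal P(\Sigma)$ *strict* if $G(x,y)>0$ whenever $\theta>0$. Since $f_1,f_2\ge0$, strict matrices lie in the cell.

Strict matrices form a convex set. Indeed, for fixed $(x,y)$, both $G$ and $\mu(x)+\nu(y)$ are concave in $S$. If $\theta>0$ at an interior point of a segment with strict endpoints, then $\theta>0$ at one endpoint. So $G$ is positive at that endpoint and nonnegative at the other.

Every $S\in\mathcal P(\Sigma)$ with $S_2=\Sigma_d$ is strict. In this case $\theta>0$ implies $\nu(y)<1-\theta<1$, and hence $f_2(y)\ge H(\nu(y))>H(1-\theta)$. The same argument applies if $S_1=\Sigma_c$.

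Let $a>0$ and $k\le1$. For a diagonal $2\times2$ matrix $\Lambda_1$, the eigenvalues of $\Lambda_1\Sigma_c$ are $a$ and $ka$ exactly when the entries of $\Lambda_1$ are the roots of
$$X^2-a(1+k)X+\frac{a^2k}{1-c^2}.$$
These roots are real exactly when $k\le(1-c)/(1+c)$. Hence, for parameters
$$0<\mu\le\frac{1-c}2,\qquad\nu=1-\mu,\qquad k\le\kappa:=\frac{1-d}{1+d},$$
there is a matrix $S(\mu,k)\in\mathcal P(\Sigma)$ such that

- $S_1\Sigma_c^{-1}$ has eigenvalues $\mu$ and $\nu$;
- $S_2\Sigma_d^{-1}$ has eigenvalues $\nu$ and $1-k\mu$.

For $m=3$ there is no parameter $k$, and $S_2=(\nu)$. We put the entries of each $\Lambda_i$ in increasing order, so that $S(\mu,k)$ is continuous and semi-algebraic in $\mu$. We call these matrices *corners*. They satisfy $\sigma_1=0$, $\sigma_2>0$, $\mu(c)=\mu$ and $\nu(d)=\nu$.

**Lemma 8.** *Suppose that all corners lie in the cell, and for $m=4$ suppose the same with the two blocks interchanged. Then $\log\operatorname{Vor}(\Sigma)=\mathcal P(\Sigma)$.*

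*Proof.* Let $S_\Lambda\in\mathcal P(\Sigma)$. Let $e_1,e_2$ be the largest eigenvalues of $\Lambda_1\Sigma_c$ and $\Lambda_2\Sigma_d$, so that $e_1+e_2\le1$. If $e_2\le0$, then $\Lambda\preceq\Lambda_1\oplus0$. The latter lies in $\mathcal C(\Sigma)$ because $S_1\oplus\Sigma_d$ is strict, so $\Lambda\in\mathcal C(\Sigma)$. The case $e_1\le0$ is the same.

Otherwise, $\Lambda$ lies in the compact polygon
$$\{u_1\Lambda_1\oplus u_2\Lambda_2\;:\;u_i\ge0,\ \ u_1e_1+u_2e_2\le1,\ \ u_i\operatorname{tr}\Lambda_i\le1\}.$$
Its vertices with $u_1u_2=0$ are limits of points already treated, so they lie in the closed set $\mathcal C(\Sigma)$.

At any other vertex, two of the three upper bounds are tight. They cannot be the two trace bounds. For $m=3$ we have $u_2\operatorname{tr}\Lambda_2=u_2e_2<1$, and for $m=4$ we would get $u_1e_1+u_2e_2\ge\frac{1+c}2+\frac{1+d}2>1$. So $u_1e_1+u_2e_2=1$, and the trace bound of a block of size two is tight. Up to a permutation of the variables, this vertex is a corner. Convexity of $\mathcal C(\Sigma)$ finishes the proof. $\square$

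### 4.2 The likelihood at a corner

Fix a corner with $\mu<1/2$, which is automatic unless $c=0$. Put
$$\xi=\mu-\mu(x),\qquad\zeta=\nu-\nu(y),\qquad r_i=\sqrt{2f_i},\qquad\alpha=\frac{\mu^2}{1-2\mu}.$$
Then $\theta=\max\{0,\xi+\zeta\}$ and $2G=r_1^2+r_2^2-2H(1-\theta)$. We record two equivalences:
$$\alpha\le1\iff\mu\le\sqrt2-1=\frac{1-c_0}2,\qquad\qquad\alpha^2+\nu^2\le1\iff\mu\le\frac25 .\tag{10}$$
For the second, rewrite the inequality as $\mu^3\le(2-\mu)(1-2\mu)^2$. The left side increases, the right side decreases, and they agree at $2/5$.

**Lemma 9.** *We have $\xi<\mu^2$, and $\xi$ is a continuous, strictly decreasing function of $D_1$ that vanishes at $D_1=1$. If $\xi\ge0$, then $\alpha r_1\ge\xi+10\xi^2$. Moreover, $\xi\sim\alpha r_1$ as $\xi\downarrow0$.*

*Proof.* By (3), the matrix $S_1\Sigma_x^{-1}$ has trace $1/D_1$ and determinant $\mu\nu/D_1$. Hence
$$\mu(x)=\frac{2\mu\nu}{1+\sqrt{1-4\mu\nu D_1}},\qquad D_1=\frac{\mu^2-\xi}{(\mu-\xi)^2},$$
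which gives the first sentence. For $\xi\ge0$, (1) and (4) yield
$$\alpha r_1\ge\alpha\frac{1-D_1}{\sqrt{D_1}}=\xi\Big(1+\frac\xi{1-2\mu}\Big)\Big(1-\frac\xi\mu\Big)^{-1}\Big(1-\frac\xi{\mu^2}\Big)^{-1/2}\ge\xi+\Big(\frac1{1-2\mu}+\frac1\mu+\frac1{2\mu^2}\Big)\xi^2 .$$
The first inequality is an asymptotic equality as $D_1\to1$. With $h=1/\mu-2>0$, the last coefficient equals
$$5+\frac2h+3h+\frac{h^2}2\ \ge\ \frac{39}8+\frac2h+\frac{7h}2\ \ge\ \frac{39}8+2\sqrt7\ >\ 10.\qquad\square$$

For the second block, assume that $m=4$. Since $c,d\ge c_0$, we have $\mu\le\sqrt2-1$ and $\kappa\le1/\sqrt2$, and therefore $\mu\kappa(1+\kappa)\le\frac12$. Define
$$\sigma=\sigma_2=\nu-k\mu,\qquad\beta=\frac{1-d^2}{4d^2}=\frac\kappa{(1-\kappa)^2},\qquad g=\frac{-k}{1-k},\qquad b(k)=\frac{\nu|g|}{\sqrt{1+2\beta\sigma}} .$$
As $k$ ranges over $(-\infty,\kappa]$, the number $g$ ranges over $[-\frac{1-d}{2d},1)$, and
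$$b(k)^2=\frac{\nu^2g^2(1-g)}{(1+2\beta\nu)(1-g)+2\beta\mu g}.\tag{11}$$
This extends continuously by $0$ to $g=1$. So $b^*=\max_{k\le\kappa}b(k)$ exists and is continuous in $\mu$. For $m=3$ we set $b(k)=b^*=0$.

**Lemma 10.** *Let $m=4$ and $\zeta\ge0$.*

*(a) We have $f_2(y)\ge H(1-\zeta/\nu)$.*

*(b) If $k\ne0$, then $\zeta\sim b(k)r_2$ as $y\to d$ from a suitable side. In particular, $b^*\le\nu$.*

*(c) If $\mu\ge2/5$ and $r_2\le1/12$, then $\zeta\le b^*r_2+\frac94r_2^2$.*

*Proof.* Write $D=D_2$, $r=r_2$ and $t=2d(d-y)/(1-d^2)$. Let $\nu_1(y)\le\nu_2(y)$ be the eigenvalues of $S_2\Sigma_y^{-1}$, with values $\nu_1=\nu$ and $\nu_2=1-k\mu$ at $y=d$. Put
$$z_i=\frac{\nu_i}{\nu_i(y)},\qquad W=\mu(z_1-1)+k\mu(z_2-1).$$
Thus $\zeta=\nu(1-1/z_1)$. By (4),
$$z_1z_2=D=1+t-\beta t^2,\qquad f_2=H(1/D)+\sigma\beta t^2/D.\tag{12}$$
Computing $f_2$ from the eigenvalues instead gives
$$f_2=\sum_i\Big(H(1/z_i)+(1-\nu_i)(1-1/z_i)\Big)=W+\sum_i\Big(H(1/z_i)-(1-\nu_i)\frac{(z_i-1)^2}{z_i}\Big).\tag{13}$$
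Next, by (3),
$$\nu_2z_1+\nu_1z_2=\nu_1\nu_2\operatorname{tr}(S_2^{-1}\Sigma_y)=\frac{\operatorname{tr}S_2-2yd\sigma}{1-d^2}.$$
So $\nu_2(z_1-1)+\nu_1(z_2-1)=\sigma t$. Eliminating $z_2$, and using $\nu_1-k\nu_2=(1-k)\sigma$, we get
$$z_1-1=gt+\frac{\nu W}{\mu(1-k)\sigma}.\tag{14}$$
These identities hold for all $y\in(-1,1)$. The function $z_1$ is the largest eigenvalue of $\nu S_2^{-1/2}\Sigma_yS_2^{-1/2}$, so it is convex in $t$. By (14), $W$ is convex. By (12) and (13), $W=O(t^2)$ near $t=0$. Therefore $W\ge0$ everywhere.

Parts (a) and (c) are trivial for $\zeta=0$, so in their proofs we assume $z_1>1$.

(a) We must show that $f_2\ge H(1/z_1)$. If $z_2\ge1$, then $D\ge z_1>1$ and (12) suffices. Otherwise write $z_2=1-q$ with $0<q<1$. By (1) and (13),
$$f_2-H(1/z_1)\ge\frac{q^2}{2(1-q)}+\mu\Big(1-\frac1{z_1}\Big)-\frac{k\mu q}{1-q}.$$
This is nonnegative for $k\le0$. For $k>0$, the inequality $W\ge0$ gives $z_1\ge1+kq$. The right side is then at least
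$$\frac{q^2}{1-q}\Big(\frac12-\frac{\mu k(1+k)}{1+kq}\Big)\ge0 .$$

(b) By (12) and (14), we have $\zeta=\nu gt+O(t^2)$ and $r^2=(1+2\beta\sigma)t^2+O(t^3)$. Choose the side on which $gt>0$. Part (a) gives $\zeta\le\nu r$, so $b(k)\le\nu$.

(c) Put $\bar D=\max(1,D)$. By (1) and (12),
$$(D-1)^2+2\sigma\beta t^2\le\bar D^2r^2.\tag{15}$$

Suppose first that $t<0$, that is, $y>d$. Then $D<1$ and $|D-1|\ge|t|$. Since $\sigma\ge\nu-\kappa\mu$, (15) gives $t^2(1+2\beta(\nu-\kappa\mu))\le r^2$. Also $\Sigma_y\preceq\frac{1+y}{1+d}\Sigma_d$, so
$$z_1-1\le\frac{y-d}{1+d}=\frac\kappa{1-\kappa}|t| .$$
Hence $\zeta\le\nu(z_1-1)\le b(\kappa)r\le b^*r$.

Now let $t>0$. From (15) we get $\bar D\le1/(1-r)\le12/11$. Part (a) gives $z_1\le1/(1-r)$, and $z_2=D/z_1\le\bar D$. So (1) gives $H(1/z_i)\ge\frac{11}{24}(z_i-1)^2/z_i$ for $i=1,2$. As $1-\nu_i\le\mu<\frac{11}{24}$, (13) shows that $W\le r^2/2$. By (14),
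$$\zeta\le\nu gt+C_kr^2,\qquad C_k=\frac{\nu^2}{2\mu(1-k)(\nu-k\mu)} .$$

If $k\le0$, then $\sigma\ge\nu>\frac12$ and $C_k\le\nu/(2\mu)\le\frac34$. By (12), $\beta t^2\le\bar Dr^2$. Since $t=(D-1)+\beta t^2$, the triangle inequality in $\mathbb R^2$ and (15) give
$$\sqrt{1+2\beta\sigma}\;t\le\bar Dr+\beta t^2\le\frac{r+r^2}{1-r}\le r+\frac{24}{11}r^2 .$$
As $b(k)\le\nu\le\frac35$, we obtain $\zeta\le b^*r+(\frac{72}{55}+\frac34)r^2\le b^*r+\frac94r^2$.

If $k>0$, then $gt<0$, so $\zeta\le C_kr^2$. The ratio $h=\mu/\nu$ lies in $[\frac23,\frac1{\sqrt2}]$, and $h(1-kh)$ is increasing on this interval. Hence
$$C_k=\frac1{2h(1-kh)(1-k)}\le\frac9{4(1-k)(3-2k)} .$$
For $k\le\frac12$ this is at most $\frac94$, and we are done. For $\frac12<k\le\frac1{\sqrt2}$ it is less than $5$. In that case
$$b^*\ge b(\kappa)=\frac{\nu\kappa}{\sqrt{(1-\kappa)^2+2\kappa(\nu-\kappa\mu)}}\ge\nu\kappa>\frac14\ge3r,$$
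because the radicand is at most $1-\frac45\kappa+\kappa^2\le1$. Thus $\zeta\le5r^2\le b^*r+\frac94r^2$. $\square$

These estimates show that a condition obtained near $\Sigma$ also governs the global maximum.

**Proposition 11.** *If $\alpha^2+b(k)^2>1$, then the corner $S(\mu,k)$ is not in the cell. If $\alpha^2+b^{*2}\le1$, then it is strict.*

*Proof.* Let $A=\alpha^2+b(k)^2>1$. By Lemmas 9 and 10(b), for small $s>0$ we can choose $x,y$ with $r_1=\alpha s$, $r_2=b(k)s$ and $\theta\sim As$. Then $2G=(A-A^2)s^2+o(s^2)<0$.

Now assume that $\alpha^2+b^{*2}\le1$, so that $\alpha\le1$. If $m=3$ and $\theta>0$, then $\theta=\xi<\frac14$, and
$$2H(1-\xi)\le\frac{\xi^2}{1-\xi}<\xi^2(1+10\xi)^2\le r_1^2 .$$

Let $m=4$, and suppose that $\theta>0$ and $G(x,y)\le0$. If $\xi<0$, replace $x$ by $c$, and if $\zeta<0$, replace $y$ by $d$. This increases $\theta$ and decreases $G$, so we may assume $\xi,\zeta\ge0$. Put
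$$\varphi(u)=2H(1-u)-u^2=2\sum_{j\ge3}\frac{u^j}j\le\frac{2u^3}{3(1-u)}\qquad(0\le u<1).$$
Our assumption reads
$$r_1^2+r_2^2\le\theta^2+\varphi(\theta).\tag{16}$$

We first show that $\xi$ and $\zeta$ are small. Since $\varphi$ is convex and $\xi/\mu<\mu$,
$$\varphi(\theta)\le\mu\varphi(\xi/\mu)+\nu\varphi(\zeta/\nu)\le\frac{2\xi^3}{3\mu^2\nu}+\varphi(\zeta/\nu)\le\frac{7\xi^3}{\alpha^2}+\varphi(\zeta/\nu).$$
The last step holds because $\frac{2\alpha^2}{3\mu^2\nu}=\frac{2\mu^2}{3\nu(1-2\mu)^2}$ increases with $\mu$ and is below $6.7$ at $\mu=\sqrt2-1$. Lemmas 9 and 10(a) give
$$r_1^2\ge\frac{\xi^2+20\xi^3}{\alpha^2},\qquad r_2^2\ge\frac{\zeta^2}{\nu^2}+\varphi(\zeta/\nu).$$
So (16) implies
$$\frac{\xi^2(1+13\xi)}{\alpha^2}+\frac{\zeta^2}{\nu^2}\le(\xi+\zeta)^2.\tag{17}$$
As $\nu<1$ and $\theta>0$, this forces $\xi>0$. By the Cauchy–Schwarz inequality, it also forces
$$\frac{\alpha^2}{1+13\xi}+\nu^2\ge1 .$$
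From (10) we get $\mu>\frac25$ and $\nu<\frac35$. Then $1+13\xi<\frac{25}{16}$, so $\xi<\frac9{208}$. Moreover, (17) gives $\xi^2+\frac{25}9\zeta^2\le(\xi+\zeta)^2$, so $\zeta\le\frac98\xi$. Consequently
$$\theta\le\tfrac{17}8\xi<\tfrac1{10},\qquad\varphi(\theta)\le\tfrac34\theta^3\le20\xi^3 .$$
Now (16) gives $r_2^2\le\theta^2-\xi^2$, and hence $r_2\le\frac{15}8\xi<\frac1{12}$.

Thus Lemma 10(c) applies. Together with Lemma 9, the Cauchy–Schwarz inequality and (16), it yields
$$\theta+10\xi^2\le\alpha r_1+b^*r_2+\tfrac94r_2^2\le\sqrt{\theta^2+\tfrac34\theta^3}+\tfrac94r_2^2\le\theta+\tfrac38\theta^2+\tfrac94r_2^2\le\theta+\tfrac{4917}{512}\xi^2 .$$
Since $\frac{4917}{512}<10$ and $\xi>0$, this is a contradiction. $\square$

### 4.3 The threshold

When a curve of corners leaves the cell, the boundary that cuts it off cannot be semi-algebraic.

**Proposition 12.** *Let $0<\mu_*<(1-c)/2$, and fix $k$. Suppose that $S(\mu_*,k)$ is strict, and that $S(\mu,k)$ lies outside the cell for all $\mu$ slightly larger than $\mu_*$. Then the cell is not semi-algebraic.*

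*Proof.* Write $S(\mu,k)=S_1\oplus S_2$, and for $0\le\epsilon\le1$ let
$$S_{\mu,\epsilon}=S_1\oplus\big((1-\epsilon)S_2+\epsilon\Sigma_d\big)\in\mathcal P(\Sigma).$$
These matrices have $\sigma_1=0$ and $\sigma_2>0$. By (4), a zero of $G$ with $\theta=0$ must be $(x,y)=(\pm c,d)$. At these points, $\mu(x)+\nu(y)=1+\epsilon\mu$. The matrix $S_{\mu,1}$ is strict. So, by convexity, every $S_{\mu_*,\epsilon}$ is strict.

For $\mu$ slightly larger than $\mu_*$, let $\epsilon_\mu>0$ be the least $\epsilon\in[0,1]$ for which $S_{\mu,\epsilon}$ is in the cell. For $\epsilon<\epsilon_\mu$, the minimizers of $G$ have $G<0$, and hence $\mu(x)+\nu(y)<1$. They come from MLEs, so they have a limit point $(x,y)$ as $\epsilon\uparrow\epsilon_\mu$. For the matrix $S_{\mu,\epsilon_\mu}$, this point is a zero and a minimizer of $G$, with $\mu(x)+\nu(y)\le1$. By the first paragraph, it has $\theta>0$. Lemma 7 gives an MLE $R_\mu$ with
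$$\det R_\mu/\det\Sigma=D_1D_2(1-\theta).$$

This ratio is less than $1$. First, $D_1\le1$, since otherwise Lemma 9 would give $G(c,y)<G(x,y)$. Second, $1/D_2>1-\theta$. This is clear if $y=d$. If $y\ne d$, it follows from $H(1/D_2)<f_2(y)\le H(1-\theta)$, because $H$ decreases on $(0,1]$.

As $\mu\downarrow\mu_*$, the triples $(\epsilon_\mu,x,y)$ stay in a compact set. Each limit point gives a zero of $G$ for a strict matrix $S_{\mu_*,\epsilon}$. Such a zero has $\theta=0$ and equals $(\pm c,d)$. So the ratio tends to $1$, and therefore it takes infinitely many values. If the cell were semi-algebraic, the curve $\mu\mapsto S_{\mu,\epsilon_\mu}$ would be semi-algebraic, contradicting Proposition 2(a). $\square$

For $0<c,d<1$, define
$$\Phi(c,d)=\frac{(1-c)^4}{16c^2}+\max_{-\frac{1-d}{2d}\le g\le1}\ \frac{d^2(1+c)^2\,g^2(1-g)}{4d^2(1-g)+(1-d^2)(1+c-2cg)} .\tag{18}$$
By (11), this is the value of $\alpha^2+b^{*2}$ at $\mu=(1-c)/2$.

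**Theorem 13.** *(a) For $0\le c<1$, the cell at $\Sigma=\Sigma_c\oplus(1)$ equals $\mathcal P(\Sigma)$ if $c\ge3-2\sqrt2$. Otherwise it is not semi-algebraic.*

*(b) For $c_0\le c,d<1$, the cell at $\Sigma=\Sigma_c\oplus\Sigma_d$ equals $\mathcal P(\Sigma)$ if $\Phi(c,d)\le1$ and $\Phi(d,c)\le1$. Otherwise it is not semi-algebraic.*

*Proof.* (a) If $c\ge c_0$, every corner has $\alpha\le1$ by (10), and we apply Proposition 11 and Lemma 8. If $c<c_0$, we apply Propositions 11 and 12 with $\mu_*=\sqrt2-1$.

(b) For $\mu\le\frac25$, Lemma 10(b) and (10) give $\alpha^2+b^{*2}\le1$. For $\frac25\le\mu\le\frac{1-c}2$ and fixed $k\ne0$, we have
$$\frac{\partial\alpha^2}{\partial\mu}=\alpha^2\Big(\frac4\mu+\frac4{1-2\mu}\Big)>12,\qquad\frac{\partial\log b(k)^2}{\partial\mu}=-\frac2\nu+\frac{2\beta(1+k)}{1+2\beta\sigma}\ge-\frac2\nu-\frac1\mu>-6 .$$
Here we used that $\sigma=1+\mu|1+k|$ when $k<-1$. Since $b(k)\le1$ and $b(0)=0$, each function $\alpha^2+b(k)^2$ is strictly increasing in $\mu$ on this range.

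If $\Phi(c,d)\le1$, it follows that $\alpha^2+b^{*2}\le1$ at every corner. If also $\Phi(d,c)\le1$, then Proposition 11 and Lemma 8 show that the cell is $\mathcal P(\Sigma)$.

If $\Phi(c,d)>1$, there is $\mu_*\in[\frac25,\frac{1-c}2)$ at which $\alpha^2+b^{*2}=1$. Choose $k$ with $b(k)=b^*$ at $\mu_*$. Then $\alpha^2+b(k)^2>1$ for $\mu>\mu_*$, and Propositions 11 and 12 apply. The case $\Phi(d,c)>1$ is symmetric. $\square$

## 5 Classification of semi-algebraic cells

Conditioning now reduces every correlation matrix to the cases above.

**Theorem 14.** *Let $m\ge2$ and $\Sigma\in\mathcal E_m$. The cell $\log\operatorname{Vor}(\Sigma)$ is semi-algebraic if and only if, after a permutation of the variables, one of the following holds:*

1. *$m=2$;*
2. *$m=3$ and $\Sigma=\Sigma_c\oplus(1)$, with $|c|\ge3-2\sqrt2$;*
3. *$m=4$ and $\Sigma=\Sigma_c\oplus\Sigma_d$, with $cd\ne0$, $\Phi(|c|,|d|)\le1$ and $\Phi(|d|,|c|)\le1$, where $\Phi$ is given by (18).*

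*In these cases the cell is a spectrahedron in $\mathrm{PD}_m$. For $m\ge5$, no cell is semi-algebraic.*

*Proof.* Changing the signs of variables lets us take $c,d\ge0$. The listed cells are spectrahedra by (4) and Theorem 13. Note that the conditions in case 3 force $c,d\ge c_0$, by (10).

Conversely, let $m\ge3$ and suppose that the cell is semi-algebraic. By Proposition 4, so is the cell at $(K_{JJ})^{-1}$ for every triple $J$. Consider the graph on $[m]$ whose edges are the pairs $ij$ with $K_{ij}\neq0$.

If some component has at least three vertices, it contains a connected triple $J$. Then $(K_{JJ})^{-1}$ is irreducible, contradicting Theorem 5. If there are at least three components, choose $J$ to meet three of them. Then $(K_{JJ})^{-1}$ is diagonal, contradicting Theorem 13(a) for $c=0$.

So $\Sigma$ is $\Sigma_c\oplus(1)$ or $\Sigma_c\oplus\Sigma_d$. The first is covered by Theorem 13(a). For the second, conditioning on one variable and rescaling gives $\Sigma_c\oplus(1)$ or $\Sigma_d\oplus(1)$. Hence $c,d\ge c_0$, and Theorem 13(b) completes the proof. $\square$

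**Remark 15.** By (10) and Lemma 10(b), the conditions in case 3 hold whenever $\min(|c|,|d|)\ge1/5$. They fail whenever $\min(|c|,|d|)\le3-2\sqrt2$, since the maximum in (18) is positive. The function $\Phi$ is needed only between these bounds.

The conjecture in [3] is also phrased in terms of a transcendental boundary. It holds in the following precise form.

**Corollary 16.** *Outside the three cases of Theorem 14, no nonzero polynomial on the affine span of $\log\operatorname{Vor}(\Sigma)$ vanishes on the relative boundary of the cell.*

*Proof.* Suppose that a polynomial $P\ne0$ vanishes on the boundary of $\mathcal V(\Sigma)$. The set $\{P\ne0\}$ has finitely many connected components, all semi-algebraic. Each is contained in $\mathcal V(\Sigma)$ or disjoint from it. Since $\mathcal V(\Sigma)$ is convex with nonempty interior, its closure is the closure of a union of such components. Then $\mathcal V(\Sigma)=\overline{\mathcal V(\Sigma)}\cap\{\Lambda\prec K\}$ is semi-algebraic, contradicting Theorem 14. $\square$

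The proof of Proposition 2 works for every smooth semi-algebraic Gaussian model, whereas Proposition 4 uses that all correlations are free. It would be interesting to find the analogue of Theorem 14 for correlation models with prescribed zeros.

## References

[1] Y. Alexandr. Boundaries of logarithmic Voronoi cells can be transcendental. arXiv:2608.18434, 2026.

[2] Y. Alexandr and A. Heaton. Logarithmic Voronoi cells. *Algebraic Statistics*, 12(1):75–95, 2021.

[3] Y. Alexandr and S. Hoşten. Logarithmic Voronoi cells for Gaussian models. *Journal of Symbolic Computation*, 122:102256, 2024. Numbering as in arXiv:2203.01487.

[4] C. Améndola, M. Drton, and B. Sturmfels. Maximum likelihood estimates for Gaussian mixtures are transcendental. In *Mathematical Aspects of Computer and Information Sciences (MACIS 2015)*, pages 579–590. Springer. arXiv:1508.06958.

[5] C. Améndola and P. Zwiernik. Likelihood geometry of correlation models. *Le Matematiche*, 76:559–583, 2021.

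[6] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
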